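# Sampling Convex Quadratic Models on a Cube in $\tilde O(d^{5/2})$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be any positive semidefinite $d\times d$ matrix. We show that the density proportional to $\exp\{-\frac12x^{\mathsf T}Ax-b\cdot x\}$ on $[0,1]^d$ can be sampled within total variation $\epsilon$ in an expected $\tilde O(d^{5/2})$ operations. The count assumes exact real arithmetic and uses fast matrix multiplication. The hidden factor is polylogarithmic in $d$, $1/\epsilon$ and the size of the coefficients. No warm start, rounding, sparsity or curvature lower bound is needed. The same exponent holds for uniform, exponential and Gaussian laws on a polytope with $d$ inequalities, with polylogarithmic dependence on bounds for its inner and outer radii. Normalizing constants and polytope volumes are estimated to relative error $\epsilon$ in an expected $\tilde O(d^3/\epsilon^2)$ operations. The algorithm follows a logarithmic barrier path. A randomly shifted piecewise linear barrier makes its Hamiltonian steps exactly solvable, and a transport argument shows that each step contracts relative entropy by the factor $9/10$.

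## 1 Model and main bound

Write $Q=[0,1]^d$ with $d\ge2$. For a positive semidefinite matrix $A$ and a vector $b$, define

$$V(x)=\tfrac12x^{\mathsf T}Ax+b\cdot x,\qquad \pi(dx)=Z^{-1}e^{-V(x)}dx\quad(x\in Q).\tag{1}$$

An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of an elementary function, or a draw of a uniform or standard normal variable. Two $r\times r$ matrices can be multiplied in $O(r^{5/2})$ operations [16]. The usual block recursions give the same bound for inversion and Cholesky factorization. We write $\omega$ for the exponent of matrix multiplication.

When $A$ is $2a$ times a graph Laplacian and $b=0$, (1) is de Finetti's prior for almost exchangeable data. Gerencsér and Ottolini [2] and Ferudun [1] showed that on a fixed graph its coordinate Gibbs sampler takes $\Theta(a)$ steps. The question behind those papers is how much work one sample requires. We address it for every $A$, keeping track of the dimension and paying only logarithmically for $a$. In this generality the limit $a\to\infty$ includes the uniform law on every polytope.

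Earlier general methods are of two kinds. Samplers for composite targets [4, 5] depend polynomially on the condition number. Methods that avoid this have a large exponent in $d$. Up to logarithms, general log-concave sampling with rounding uses $d^{3.5}$ evaluations of the density [6]. For polytopes whose number of inequalities is proportional to the dimension, Riemannian Hamiltonian Monte Carlo uses $d^{\omega+5/3}$ operations for a sample, and $d^{\omega+5/3}\epsilon^{-2}$ for the volume [7]. In the same regime, the recent bound of Gu, Shi, Tian and Yang [8] contains the term $d^{\omega+1}$. We know of no earlier sampling bound below $d^3$ for (1), or for general polytopes.

For $0<\epsilon<1/2$, set

$$L=10d/\epsilon+\sum_{i,j}|A_{ij}|+\sum_i|b_i|.$$

**Theorem 1.1.** *There are randomized algorithms which, given only $A\succeq0$, $b$ and $\epsilon$, return*

*(i) a point whose law is within total variation $\epsilon$ of $\pi$, in an expected $O(d^{5/2}\log^9L)$ operations;*

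*(ii) a number lying in $[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $3/4$, in an expected $O(d^3\epsilon^{-2}\log^9L)$ operations.*

*The implied constants are absolute.*

**Corollary 1.2.** *Let $P\subset\mathbb R^n$ be given by $d$ linear inequalities, and let $R\ge1$ be known. Suppose that $P$ lies in the ball of radius $R$ about the origin and contains some ball of radius $1/R$. Let $f$ be a convex polynomial of degree at most two, with coefficients bounded by $R$. Then (i) and (ii) hold for the density proportional to $e^{-f}1_P$ and for its integral, with $dR/\epsilon$ in place of $L$. The case $f=0$ gives a uniform point and the volume of $P$.*

The algorithm adds $\tau$ times the logarithmic barrier of $Q$ to the potential. It first switches on $V$, and then removes the barrier. Up to logarithms, a sample at weight $\tau$ costs $d^2/\sqrt\tau$, and halving $\tau$ takes $\sqrt{\tau d}$ samples. The product is $d^{5/2}$. No covariance matrix is estimated, because the mean distances to the $2d$ faces determine an adequate preconditioner.

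Several ingredients are borrowed.

- Exact harmonic trajectories with reflections are due to Pakman and Paninski [9], and exponential trajectory lengths are studied in [10]. The Gaussian auxiliary variable is that of the proximal sampler [4].
- Pairing velocity with an optimal transport displacement to control entropy is an idea of Lu [11], applied to randomized Hamiltonian Monte Carlo in [12]. It plays the part that triangular interpolation plays in [1, 3].
- Cooling a barrier appears in [7, 13], and lazy inverse maintenance comes from interior point methods [14, 15].

The new steps are the randomized barrier and its entropy estimate (Sections 2 and 3), and the control of the whole path by its mean slacks (Sections 4 and 5). Section 6 proves the corollary.

Throughout, $\Lambda=\lceil C_0\log L\rceil$. The absolute constant $C_0$ is so large that each polynomial in $L$ and $\Lambda$ occurring below is at most $e^{\Lambda/4}$. Adding $\epsilon I/(10d)$ to $A$ changes $V$ by at most $\epsilon/20$. After adjusting $\epsilon$ by a constant factor, we may therefore assume that $A$ is positive definite and that its Cholesky factor has been computed.

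## 2 An exactly solvable step

Put $\eta=1/(100L)$. Index the $2d$ faces of $Q$ by $j=(i,0)$ and $j=(i,1)$, and define

$$s_{i,0}(x)=x_i+\eta,\qquad s_{i,1}(x)=1-x_i+\eta,\qquad \Phi=-\sum_j\log s_j .$$

Since $\eta\le s_{i,0}s_{i,1}\le1$, we have $0\le\Phi\le d\Lambda$ on $Q$.

In this section and the next, fix $\beta,\tau\in(0,1]$ and a box $B=\prod_iI_i\subset Q$. Let

$$U=\beta V+\tau\Phi,\qquad \rho(dx)\propto e^{-U(x)}1_B(x)\,dx .$$

Fix also $\alpha_1,\dots,\alpha_d>0$ such that

$$H:=\beta A+\operatorname{diag}(\alpha)\preceq\nabla^2U(x)\quad(x\in B).\tag{2}$$

Write $S=H^{-1}$ and $\langle u,v\rangle_H=u^{\mathsf T}Hv$.

We first express the barrier as an exact mixture of piecewise linear ones. Let $h=1/10$. For $\theta\in[0,h)$, let $\ell_\theta$ be the linear interpolant of $\log s$ at the nodes $e^{\theta+kh}$, $k\in\mathbb Z$. By scaling,

$$\ell_\theta(s)-\log s=G(\log s-\theta)$$

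for a single continuous $h$-periodic function $G$. Since $s\ell_\theta'(s)\in[e^{-h},e^h]$, we have $|G'|\le1/8$.

Given $x$, draw $z=(y,\theta)$ with independent components as follows. Each $y_i$ is $N(x_i,1/\alpha_i)$. Each $\theta_j$ has density proportional to $\exp\{\tau G(\log s_j(x)-\theta_j)\}$ on $[0,h)$. Denote the joint density by $p(z\mid x)$.

The density of $\theta_j$ is at most $20$, and it can be sampled by rejection in constant expected time. By periodicity, its normalizing constant does not depend on $x$. Hence, up to an additive constant,

$$W_z(x):=U(x)-\log p(z\mid x)=\beta V(x)+\frac12\sum_i\alpha_i(x_i-y_i)^2-\tau\sum_j\ell_{\theta_j}(s_j(x)).\tag{3}$$

The nodes cut $B$ into finitely many boxes, called cells. On each cell, $W_z$ is a quadratic with Hessian exactly $H$.

One step of the kernel $K$ from $x$ is the following. Draw $z\sim p(\cdot\mid x)$, a velocity $v\sim N(0,S)$, and an exponential time $\sigma$ of mean one, independently. Follow

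$$\dot x=v,\qquad\dot v=-S\nabla W_z(x)$$

for time $\sigma$, and return the position. Whenever $x_i$ reaches an endpoint of $I_i$, reflect the velocity by

$$v\longmapsto v-2v_iSe_i/S_{ii}.\tag{4}$$

An *event* is a reflection or a passage between cells. Let $\rho_i$ be the $i$th marginal density of $\rho$, and put

$$F=\sum_i\sqrt{S_{ii}}\,\Big(\sum_{c\in\partial I_i}\rho_i(c)+20\,\mathbb E_\rho\big[s_{i,0}^{-1}+s_{i,1}^{-1}\big]\Big).\tag{5}$$

**Lemma 2.1.** *The motion is defined for all times from almost every initial state, and it preserves*

$$\Pi=\rho(dx)\,p(z\mid x)\,dz\,N(0,S)(dv).$$

*In particular $\rho K=\rho$. If $S$ is stored, a step started from $\rho$ takes an expected $O(d^2+d\Lambda+dF)$ operations.*

*Proof.* Fix $z$, and let $\mathcal E=W_z(x)+\frac12|v|_H^2$. Call an event regular if $x$ lies on just one of the hyperplanes bounding the cells, say $\{x_i=c\}$, and $v_i\ne0$. Follow each trajectory for as long as its events are regular and do not accumulate.

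Within a cell the flow preserves $\mathcal E$ and Lebesgue measure. The map (4) is an $H$-isometry that reverses $v_i$. Thus every regular event preserves $\mathcal E$ and the flux measure $|v_i|\,dx_{-i}\,dv$. The motion can be run backwards, so its time-$t$ map is injective and preserves $e^{-\mathcal E}dx\,dv$ on its domain.

Likewise, consider the map sending an initial state and an integer $k$ to the time and incoming state of the $k$th event. It is injective, and it carries $e^{-\mathcal E}dx\,dv$ to a restriction of $dt\otimes e^{-\mathcal E}|v_i|\,dx_{-i}\,dv$. The mean number of regular events before time $t$ is therefore at most $t$ times the total normalized flux. This is finite, so events almost surely do not accumulate.

The nonregular states form a finite union of sets of dimension $2d-2$. The initial states reaching one after finitely many regular events lie in countably many smooth images of sets of dimension $2d-1$. They form a null set. This proves the first assertion.

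The normalized flux through $\{x_i=c\}$ is at most $\mathbb E|v_i|\le\sqrt{S_{ii}}$ times the density of $x_i$ at $c$ given $z$. Average this density over $z$. An endpoint $c$ of $I_i$ gives $\rho_i(c)$. The nodes of $s_{i,0}$ give at most

$$20\int_0^h\sum_k\rho_i(e^{\theta+kh}-\eta)\,d\theta=20\,\mathbb E_\rho\, s_{i,0}^{-1},$$

and the nodes of $s_{i,1}$ are treated in the same way. So a step has at most $F$ events on average.

The velocity is $S$ times an $N(0,H)$ vector. The latter is obtained from the Cholesky factor of $A$ and an independent diagonal Gaussian. In a cell, $\nabla W_z(x)=H(x-c)$ for a vector $c$, and

$$x(t)=c+(x(0)-c)\cos t+v(0)\sin t .$$

Drawing $(z,v)$ and finding the initial cell and its vector $c$ take $O(d^2+d\Lambda)$ expected operations. The next event is found by solving $2d$ scalar trigonometric equations. At that event, either $v$ or $c$ changes by a known multiple of a column of $S$. Each event thus costs $O(d)$. $\square$

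## 3 Entropy contraction and arbitrary starting points

**Proposition 3.1.** *Assume (2). If $\nu$ has a bounded density with respect to $\rho$, then*

$$\operatorname{KL}(\nu K\mid\rho)\le\tfrac9{10}\operatorname{KL}(\nu\mid\rho).$$

*Proof.* Start a step from $\nu$, and let $(x,z,v)$ be the state at time $\sigma$. Then $x$ has law $\bar\nu=\nu K$. Write $\mathbb E_0$ for expectation in $(z,v)$ under $p(\cdot\mid x)\otimes N(0,S)$, with $x$ fixed. Let $\Delta$ be the mean relative entropy of the actual conditional law of $(z,v)$ given $x$, with respect to this reference law. The chain rule, data processing and the invariance of $\Pi$ give

$$\operatorname{KL}(\bar\nu\mid\rho)+\Delta\le\operatorname{KL}(\nu\mid\rho).$$

It therefore suffices to prove $\operatorname{KL}(\bar\nu\mid\rho)\le9\Delta$. We shall use the entropy inequality

$$\mathbb EY\le\lambda\Delta+\lambda\,\mathbb E\log\mathbb E_0e^{Y/\lambda}\qquad(\lambda>0).\tag{6}$$

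*A test function.* Let $\varphi$ be smooth and convex, and suppose that $T=S\nabla\varphi$ maps $B$ into $B$. Its Jacobian $J$ is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle_H$. Put $u=x-T(x)$ and $g=\langle v,u\rangle_H$. Between events,

$$\dot g=\langle v,(I-J)v\rangle_H-\nabla W_z\cdot u .$$

The function $g$ is continuous at a passage between cells. At a reflection it changes by $-2v_iu_i/S_{ii}$. This change is nonpositive, because $T(x)\in B$ forces $v_iu_i\ge0$ for the incoming velocity.

Initially $g$ has mean zero. At every time the law of the state is at most a constant times $\Pi$, so $g$ and $\dot g$ are integrable. Since $\sigma$ is exponential, $\mathbb E\int_0^\sigma\dot g\,dt$ equals the mean of $\dot g$ at time $\sigma$. Hence $\mathbb Eg\le\mathbb E\dot g$ at that time. With $q_j=s_j(Tx)/s_j(x)$, formula (3) turns this into

$$\mathbb E[\nabla U\cdot u]\le\mathbb E[Y_1+Y_2+Y_3],\tag{7}$$

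where

$$\begin{aligned}
Y_1&=\langle v,(I-J)v\rangle_H,\\
Y_2&=-\langle v,u\rangle_H+\sum_i\alpha_i(y_i-x_i)u_i,\\
Y_3&=\tau\sum_jG'(\log s_j(x)-\theta_j)\,(1-q_j).
\end{aligned}$$

*Exponential moments.* Let $\mathcal B=U(Tx)-U(x)+\nabla U(x)\cdot u$. Assumption (2) and the convexity of $V$ give, respectively,

$$\mathcal B\ge\tfrac12|u|_H^2,\qquad \mathcal B\ge\tau\sum_j(q_j-1-\log q_j)\ge\frac\tau4\sum_j\min\{|q_j-1|^2,|q_j-1|\}.$$

A Gaussian integral yields

$$4\log\mathbb E_0e^{Y_1/4}=-2\log\det\frac{I+J}2 .$$

Under $\mathbb E_0$, the variable $Y_2$ is centered Gaussian with variance at most $2|u|_H^2$. Thus

$$4\log\mathbb E_0e^{Y_2/4}\le\tfrac14|u|_H^2\le\tfrac12\mathcal B .$$

Under $\mathbb E_0$, the summands of $Y_3$ are independent. They are centered, because $G'e^{\tau G}$ integrates to zero over a period. The $j$th is bounded by $c_j=\tau|q_j-1|/8$. Hoeffding's lemma and the trivial bound give

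$$\log\mathbb E_0e^{Y_3}\le\sum_j\min\{c_j^2/2,\,c_j\}\le\tfrac12\mathcal B .$$

Apply (6) to the three terms of (7), with $\lambda=4,4,1$. After subtracting $\mathbb E\mathcal B$ from both sides, we obtain

$$\int\Big[U(x)-U(Tx)+2\log\det\frac{I+J(x)}2\Big]\bar\nu(dx)\le9\Delta.\tag{8}$$

*Optimal transport.* By Brenier's theorem [17], there is a convex $\varphi:\mathbb R^d\to\mathbb R$ for which $T=S\nabla\varphi$ takes values in $B$ and pushes $\bar\nu$ to $\rho$. Let $J$ be its Jacobian in the sense of Alexandrov. By [18, Theorem 4.4], the densities satisfy $\bar\nu(x)=\rho(Tx)\det J(x)$ for $\bar\nu$-almost every $x$.

Inequality (8) applies to each mollification of $\varphi$, since $B$ is convex. The mollified maps and their Jacobians converge almost everywhere to $T$ and $J$. The integrand in (8) is bounded below by a constant, so Fatou's lemma gives (8) for $T$ itself. Finally, $2\log\det\frac{I+J}2\ge\log\det J$, and

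$$U(x)-U(Tx)+\log\det J(x)=\log\frac{\bar\nu(x)}{\rho(x)} .$$

This proves $\operatorname{KL}(\bar\nu\mid\rho)\le9\Delta$. $\square$

As in [1], a point start must be smoothed before entropy can be used. Define a kernel $\mathcal R$ as follows. Replace $x$ by $(1-\delta)x+\delta x'$, where $\delta=e^{-\Lambda}$ and $x'$ is uniform on $B$. Then take $30\Lambda$ steps of $K$.

**Lemma 3.2.** *Assume (2). For every $x\in B$,*

$$\operatorname{TV}(\mathcal R(x,\cdot),\rho)\le e^{-\Lambda}.$$

*If $S$ is stored and $x\sim\rho$, the expected cost of $\mathcal R$ is $O(\Lambda(d^2+d\Lambda+dF))$.*

*Proof.* The smoothed point is uniform on a set of volume $\delta^d|B|$. The oscillation of $U$ is at most $2L+d\Lambda$. So the smoothed law has relative entropy at most $2d\Lambda+2L\le e^\Lambda$. Since $(9/10)^{30}<e^{-3}$, Proposition 3.1 and Pinsker's inequality give the first claim.

Smoothing moves each coordinate by at most $\delta$, and $\|\nabla U\|_1\le L+2d/\eta$. If $x\sim\rho$, the smoothed point therefore has density at most

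$$(1-\delta)^{-d}e^{\delta(L+2d/\eta)}\rho\le2\rho .$$

This domination is preserved by $K$, so Lemma 2.1 bounds the cost of every step. $\square$

Only the cost depends on the law of the start. The output is nearly independent of the start, and this is what will allow us to choose $B$ and $H$ from earlier samples.

## 4 The barrier path

We use the following facts about log-concave laws.

**(F1)** Let $\xi\ge0$ have a log-concave density $p$ and mean $m$. Then $\mathbb E\xi^2\le2m^2$ [19] and $\sup p\le e\,p(m)$ [20]. Since $p\ge\min\{p(s),p(m)\}$ between $s$ and $m$, it follows that $|s-m|\,p(s)\le e$. Markov's inequality and log-concavity of the tail give $\mathbb P(\xi\ge um)\le e^{-u/e}$ for $u\ge e$.

**(F2)** For a density proportional to $e^{-U}$ on a convex subset of $\mathbb R^d$, with $U$ convex, $\operatorname{Var}U\le d$ [21]. If $\nabla^2U\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f^{\mathsf T}(\nabla^2U)^{-1}\nabla f]$ [22]. Marginals of the density are log-concave [22].

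For $-\Lambda\le t\le t_*:=\lceil\log(d\Lambda)\rceil$, define

$$\beta_t=\min\{e^t,1\},\qquad\tau_t=\min\{e^{-t},1\},\qquad U_t=\beta_tV+\tau_t\Phi .$$

Let $\pi_t=Z_t^{-1}e^{-U_t}1_Q$, and let $m_j(t)=\mathbb E_{\pi_t}s_j$ be the mean slacks. Divide each integer interval $[k,k+1]$ in this range into $N_k$ equal steps, where $N_k$ is the least power of two with

$$N_k\ge10\Lambda\sqrt{1+\tau_kd}.$$

**Lemma 4.1.** *For all $t,t'$,*

$$\sum_j|\log m_j(t)-\log m_j(t')|^2\le12\,d\,|t-t'|^2.\tag{9}$$

*If $t<t'$ are consecutive grid times and $w=d\pi_t/d\pi_{t'}$, then*

$$\max_j|\log m_j(t)-\log m_j(t')|\le\frac1\Lambda,\qquad\pi_t(w>e)\le e^{1-\Lambda},\qquad\mathbb E_{\pi_t}w^{-2}\le2.\tag{10}$$

*Proof.* Take any $\beta,\tau>0$, and consider the density proportional to $e^{-\beta V-\tau\Phi}$ on $Q$. The Hessian of its potential is at least $\tau\sum_js_j^{-2}\nabla s_j\nabla s_j^{\mathsf T}$. By (F2) and the Cauchy–Schwarz inequality,

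$$\operatorname{Var}\Big(\sum_jf_j(s_j)\Big)\le\frac1\tau\sum_j\mathbb E\big(s_jf_j'(s_j)\big)^2.\tag{11}$$

In particular $\operatorname{Var}(\tau\Phi)\le2\tau d$. When $\tau=1$, the first bound in (F2) then gives $\operatorname{Var}(\beta V)\le2d+4d$. Hence $\operatorname{Var}_{\pi_t}(\partial_tU_t)\le6\tau_td$ for every $t\ne0$.

For a unit vector $(c_j)$,

$$\sum_jc_j\,\partial_t\log m_j=-\operatorname{Cov}_{\pi_t}\Big(\sum_j\frac{c_js_j}{m_j},\ \partial_tU_t\Big).$$

By (11) and (F1), the first argument has variance at most $2/\tau_t$. The covariance is thus at most $\sqrt{12d}$ in absolute value, which proves (9). For a single $j$, (F1) gives $\operatorname{Var}(s_j/m_j)\le1$, so $|\partial_t\log m_j|\le\sqrt{6\tau_td}$. This proves the first bound in (10).

For consecutive grid times in $[k,k+1]$, write $U_{t'}=U_t+\gamma Y$. Here $Y$ is $\beta_tV$ or $\tau_t\Phi$, and $|\gamma|\le2/N_k$. Put $\psi(\lambda)=\log\mathbb E_{\pi_t}e^{-\lambda Y}$. The variance bounds above give $0\le\psi''\le24\tau_kd$ on $[-1/2,1/2]$. Since $w=e^{\gamma Y+\psi(\gamma)}$ and $\Lambda|\gamma|\le1/5$, Taylor's formula gives

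$$\log\mathbb E_{\pi_t}w^\Lambda=\psi(-\Lambda\gamma)+\Lambda\psi(\gamma)\le24\tau_kd\Lambda^2\gamma^2\le1,$$

$$\log\mathbb E_{\pi_t}w^{-2}=\psi(2\gamma)-2\psi(\gamma)\le24\tau_kd\gamma^2\le\Lambda^{-2}.$$

Markov's inequality completes the proof. $\square$

Next we turn estimates $\bar m_j\ge\eta$ of the mean slacks into a box and a preconditioner for $t\in[k,k+1]$. Put

$$r_i=\min\{1,\ 6\Lambda\bar m_{i,0},\ 6\Lambda\bar m_{i,1}\},\qquad D=\operatorname{diag}\Big(\frac{e^{-k-1}}{4r_i^2}\Big),\qquad H=\beta_t(A+D).\tag{12}$$

Take $I_i=[0,r_i]$ if $\bar m_{i,0}\le\bar m_{i,1}$, and $I_i=[1-r_i,1]$ otherwise. Let $B=\prod_iI_i$ and $\rho=\pi_t(\cdot\mid B)$.

**Lemma 4.2.** *Condition (2) holds for $U=U_t$. If also $m_j(t)/2\le\bar m_j\le2m_j(t)$ for all $j$, then*

$$\pi_t(Q\setminus B)\le de^{-\Lambda},\qquad F=O(d\Lambda^2/\sqrt{\tau_t}).$$

*Proof.* Since $\beta_t=e^t\tau_t$, the numbers $\alpha_i=\beta_tD_{ii}$ satisfy

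$$\frac{\tau_t}{4er_i^2}\le\alpha_i\le\frac{\tau_t}{4r_i^2}.$$

On $B$, one of the two slacks of coordinate $i$ is at most $r_i+\eta\le2r_i$. This proves (2).

If $r_i<1$, then $r_i\ge3\Lambda m_j$ for the face $j$ adjacent to $I_i$. The tail bound in (F1) gives the estimate on $\pi_t(Q\setminus B)$. In particular $\rho\le2\pi_t$.

Let $\xi=s_j-\eta$ be the distance to any face $j$. With the other coordinates fixed, $\partial_\xi U_t\le L+2$ for $\xi\le1/2$. So for $\xi\le2\eta$, the densities at $\xi+2\eta$ and $\xi+4\eta$ are each at least half the density at $\xi$. It follows that $\pi_t(\xi>2\eta)\ge1/2$. Hence $\mathbb E\xi\ge\eta$, and so $\mathbb E\xi\ge m_j/2$.

Put $\mu_i=\min\{m_{i,0},m_{i,1}\}$. By the preceding two paragraphs, both endpoints of $I_i$ are at distance at least $\mu_i/2$ from the mean of $x_i$. By (F1), the marginal density there is $O(1/\mu_i)$. Also by (F1), the density of $\xi$ is at most $2e/\mathbb E\xi$ on $[0,\mathbb E\xi/2]$. Thus

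$$\mathbb E_{\pi_t}s_j^{-1}\le\frac{2+2e\log(1+1/\eta)}{\mathbb E\xi}=O(\Lambda/m_j).$$

Finally, $\sqrt{S_{ii}}\le\alpha_i^{-1/2}=O(\Lambda\mu_i/\sqrt{\tau_t})$. Substitution in (5) gives the bound on $F$. $\square$

## 5 Recursion and operation count

Let $M\ge C_1\Lambda^3$ be an integer bounded by a polynomial in $L$ and $\Lambda$, where $C_1$ is a large absolute constant. At each grid time the algorithm holds points $X_0,X_1,\dots,X_M$. At time $-\Lambda$ they are drawn independently from the product density proportional to $e^{-\Phi}$. That density is within total variation $2Le^{-\Lambda}$ of $\pi_{-\Lambda}$.

The passage from $t=k+n/N_k$ to the next grid time $t'$, where $0\le n<N_k$, has four parts.

1. Compute $\hat a_j(n)=\log\big(M^{-1}\sum_{l=1}^Ms_j(X_l)\big)$. The point $X_0$ is not used here.

2. If $n=0$, put $\bar a(0)=\hat a(0)$. Otherwise, let $2^p$ be the largest power of two dividing $n$, let $n^-=n-2^p$, and put
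$$\bar a_j(n)=\begin{cases}\bar a_j(n^-)&\text{if }|\hat a_j(n)-\hat a_j(n^-)|\le1/\Lambda,\\ \hat a_j(n)&\text{otherwise.}\end{cases}$$

3. Form $B$ and $D$ by (12), using $\bar m_j=e^{\bar a_j(n)}$, and store $(A+D)^{-1}$. For $n=0$, compute this inverse directly. For $n>0$, obtain it from the inverse stored at $n^-$ by the Woodbury formula.

4. Abort if $X_0\notin B$. Otherwise, run $\mathcal R$ independently $M+1$ times from $X_0$, with $U=U_{t'}$ and $S=\beta_{t'}^{-1}(A+D)^{-1}$. The outputs are the new points.

The algorithm also aborts if it reaches $e^{\Lambda/2}$ operations. On aborting, it returns a fixed default value.

Call the estimates at time $t$ *accurate* if $|\hat a_j-\log m_j(t)|\le1/(4\Lambda)$ for every $j$.

**Lemma 5.1.** *As long as all estimates have been accurate, each $\bar m_j$ is within a factor two of both $m_j(t)$ and $m_j(t')$. Over these steps, part 3 costs $O(d^{5/2}\Lambda^2)$ per integer interval.*

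*Proof.* Passing from $n$ to $n^-$ removes one nonzero binary digit. By induction,

$$|\bar a_j(n)-\hat a_j(n)|\le\frac{\log_2N_k}{\Lambda}\le\frac1{10}.$$

Accuracy and (10) give the first claim.

If the second case of part 2 applies to $j$, then $\log m_j$ has changed by at least $1/(2\Lambda)$ over a time $2^p/N_k$. By (9), the number of such $j$ is at most $48\Lambda^2d\,(2^p/N_k)^2$. This also bounds the number $r$ of entries in which the two diagonal matrices differ.

For $r\ge1$, the Woodbury formula requires one $r\times r$ inversion and $O((d/r)^2)$ products of $r\times r$ blocks. Including the cost of copying a matrix, part 3 therefore costs

$$O\big(d^2(1+\sqrt r)\big)=O\big(d^2+\Lambda d^{5/2}\,2^p/N_k\big).$$

Each $p$ occurs at most $N_k/2^p$ times, and there are at most $\Lambda$ values of $p$. Summing, and adding the initial inversion, proves the second claim. $\square$

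The *ideal process* consists of $M+1$ exact samples from $\pi_t$ at each grid time $t$, all independent.

**Lemma 5.2.** *The algorithm takes an expected $O(Md^{5/2}\Lambda^6)$ operations. It can be coupled with the ideal process so that, with probability at least $1-\epsilon/10$, it does not abort and all its points agree with the ideal ones.*

*Proof.* Ignore the operation cap at first, and apply parts 1–3 to the ideal points. Say that the ideal process is good at time $t$ if, at $t$ and at all earlier grid times, the estimates are accurate, $X_0\in B$, and $w(X_0)\le e$. Here $w$ is the likelihood ratio in Lemma 4.1.

Each $s_j/m_j$ has an exponential tail by (F1). Bernstein's inequality shows that accuracy fails at a given time with probability $O(de^{-\Lambda})$. The ideal point $X_0$ is independent of $X_1,\dots,X_M$ and of the past, and hence of $B$. Given accuracy, Lemmas 4.1, 4.2 and 5.1 show that the other two requirements also fail with probability $O(de^{-\Lambda})$.

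Suppose that the two processes agree through time $t$ and are good there, and condition on their whole past. Lemma 3.2 holds for every starting point. Together with Lemma 4.2, it shows that the next $M+1$ points of the algorithm are within total variation $O(Mde^{-\Lambda})$ of $\pi_{t'}^{\otimes(M+1)}$. Couple them maximally with the next ideal points.

There are $O(\Lambda^2\sqrt d)$ grid times. So the processes agree and are good throughout, outside an event $\mathcal F$ of probability at most $e^{-\Lambda/2}$.

Now count the operations in those steps that begin with agreeing, good processes. Given the ideal past and $X_1,\dots,X_M$, the law of the ideal $X_0$ restricted to $B\cap\{w\le e\}$ is at most $e\,\pi_{t'}(\cdot\mid B)$. By Lemmas 3.2 and 4.2, the expected contribution of part 4 is $O(Md^2\Lambda^3/\sqrt{\tau_k})$ per step. Since $1/\tau_k\le d\Lambda$,

$$N_k/\sqrt{\tau_k}=O\big(\Lambda\sqrt{d+1/\tau_k}\big)=O(\Lambda^2\sqrt d).$$

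There are $O(\Lambda)$ integer intervals. With Lemma 5.1, the counted operations have expectation $O(Md^{5/2}\Lambda^6)$.

Restore the cap. The event $\mathcal F$ then adds at most $e^{\Lambda/2}\,\mathbb P(\mathcal F)\le1$ to the expected cost. By Markov's inequality, the cap is reached outside $\mathcal F$ with probability at most $e^{-\Lambda/4}$. For $C_0$ large, $e^{-\Lambda/2}+e^{-\Lambda/4}\le\epsilon/10$. $\square$

*Proof of Theorem 1.1.* By Lemma 5.2 we may work with the ideal process, at the price of $\epsilon/10$ in probability. At the last grid time, $0\le\tau_{t_*}\Phi\le1$.

For (i), take $M=\lceil C_1\Lambda^3\rceil$. Accept each final point $X_l$ independently with probability $\exp\{\tau_{t_*}\Phi(X_l)-1\}$, and return the first one accepted. An accepted point has law $\pi$. The probability that none is accepted is at most $(1-1/e)^M\le\epsilon/10$.

For (ii), write $Z$ as $Z_{-\Lambda}$ times the product of the ratios

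$$\frac{Z_{t'}}{Z_t}=\mathbb E_{\pi_t}e^{U_t-U_{t'}}\qquad\text{and}\qquad\frac Z{Z_{t_*}}=\mathbb E_{\pi_{t_*}}e^{\tau_{t_*}\Phi},$$

where $t<t'$ ranges over consecutive grid times. Up to a relative error $O(Le^{-\Lambda})$, we have $Z_{-\Lambda}=(1/6+\eta+\eta^2)^d$.

Estimate each ratio by its empirical mean over $X_1,\dots,X_M$. Each integrand has relative variance at most one. This follows from (10) for the first kind of ratio, and from the range $[1,e]$ for the last. The $n_*=O(\Lambda^2\sqrt d)$ estimates are independent and unbiased, so their product has relative variance at most $(1+1/M)^{n_*}-1$.

Take $M$ to be a sufficiently large constant times $\Lambda^3\sqrt d/\epsilon^2$. The relative variance is then at most $\epsilon^2/100$. By Chebyshev's inequality, the product has relative error above $\epsilon/2$ with probability at most $1/25$. Lemma 5.2 gives the stated costs in both parts. $\square$

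## 6 Polytopes and scope

*Proof of Corollary 1.2.* Write $P=\{z:\Gamma z\le c\}$, where the rows of $\Gamma$ have unit length. An inequality with $c_j>R$ is nowhere tight on $P$ and can be deleted; let $d$ count those that remain. The affine map

$$\iota(z)=\frac{c-\Gamma z}{3R}$$

sends $P$ into $[0,2/3]^d$. If $E$ denotes its range, then $\iota(P)=E\cap Q$.

Let $z_0$ be the center of an inscribed ball of radius $1/R$. Its image $x^0$ lies in $[\kappa,1-\kappa]^d$, where $\kappa=1/(3R^2)$. For a unit vector $u$, the point $z_0+2Ru$ is outside $P$. Hence $|\Gamma u|\ge1/(2R^2)$, and $\iota$ is injective with a polynomially bounded inverse.

Decompose $x=y+\xi$, where $y$ is the orthogonal projection of $x$ onto $E$. We apply Theorem 1.1 to the convex quadratic

$$V(x)=f(\iota^{-1}y)+a|\xi|^2 .$$

Its coefficients are bounded by a polynomial in $d$, $R$ and $a$. They can be computed in $O(d^{5/2})$ operations.

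Put $P_\xi=\{y\in E:y+\xi\in Q\}$ and $\delta=|\xi|/\kappa$. For $\xi\ne0$, both points $x^0\pm\xi/\delta$ lie in $Q$. Convexity then gives

$$x^0+(1-\delta)(P_0-x^0)\subset P_\xi\subset x^0+(1+\delta)(P_0-x^0),$$

where the left side is omitted if $\delta>1$. The same inclusions hold with $P_0$ in the middle.

Let $\lambda(dy)=e^{-f(\iota^{-1}y)}dy$ on $E$. Choose $K_0$, polynomial in $dR$, that exceeds $d$ plus the oscillation of $f$ on $P$. By a change of variables and the convexity of $f$, the outer set has measure at most $e^{K_0\delta}\lambda(P_0)$. The inner set has measure at least $(1-K_0\delta)\lambda(P_0)$. Therefore

$$\lambda(P_\xi\,\triangle\,P_0)\le2\big(e^{K_0|\xi|/\kappa}-1\big)\lambda(P_0).$$

Average over $\xi$ with density proportional to $e^{-a|\xi|^2}$. If $a$ is a large constant times $dK_0^2/(\kappa\epsilon)^2$, the average is at most $\epsilon\lambda(P_0)/50$. So the unnormalized $y$-marginal of $e^{-V}1_Q$, divided by $\int e^{-a|\xi|^2}d\xi$, is within $\epsilon\lambda(P_0)/50$ in $L^1$ of $\lambda$ restricted to $P_0$.

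Apply Theorem 1.1 with accuracy $\epsilon/4$. For a sample, return $\iota^{-1}y$. For the integral, divide the estimate of $Z$ by the Gaussian integral above and by the Jacobian $(3R)^{-n}\sqrt{\det\Gamma^{\mathsf T}\Gamma}$. $\square$

For the weighted model of [1, 2] with total edge weight $W$, we have $L=10d/\epsilon+8aW$. One sample thus costs $d^{5/2}$ times a power of $\log(d/\epsilon+aW)$, on every graph. The lower bound of order $a$ in those papers concerns coordinate updates and is unaffected.

The exponent $5/2$ is the one Vaidya [14] obtained for linear programming with the number of constraints proportional to the dimension. We prove no matching lower bound for sampling, and have not optimized the logarithms. Fast matrix multiplication enters only in preprocessing and inverse maintenance; with ordinary multiplication the same proof gives a sample in $\tilde O(d^3)$ operations.

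Corollary 1.2 is measured in the number of inequalities, so other methods can be faster when that number greatly exceeds the dimension. All bounds count exact operations on real numbers. No bit-complexity or floating-point guarantee is asserted.

## References

[1] A. Ferudun, *Total variation mixing of weighted quadratic Gibbs samplers on a cube*, preprint, 11 October 2026.

[2] B. Gerencsér and A. Ottolini, *Rates of convergence for Gibbs sampling in the analysis of almost exchangeable data*, Stochastic Processes and their Applications **165** (2023), 440–464.

[3] F. Ascolani, H. Lavenant and G. Zanella, *Entropy contraction of the Gibbs sampler under log-concavity*, arXiv:2410.00858.

[4] Y. T. Lee, R. Shen and K. Tian, *Structured logconcave sampling with a restricted Gaussian oracle*, COLT, 2021.

[5] L. Liu and S. Chewi, *A proximal gradient algorithm for composite log-concave sampling*, arXiv:2605.12461.

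[6] Y. Kook and S. S. Vempala, *Sampling and integration of logconcave functions by algorithmic diffusion*, STOC, 2025.

[7] Y. T. Lee and S. S. Vempala, *Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation*, STOC, 2018.

[8] A. Gu, B. Shi, K. Tian and H. Yang, *Polytope sampling at the speed of isoperimetry*, arXiv:2610.23775.

[9] A. Pakman and L. Paninski, *Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians*, Journal of Computational and Graphical Statistics **23** (2014), 518–542.

[10] N. Bou-Rabee and J. M. Sanz-Serna, *Randomized Hamiltonian Monte Carlo*, Annals of Applied Probability **27** (2017), 2159–2194.

[11] J. Lu, *A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics*, preprint, 2026.

[12] P. Monmarché and L. Wang, *On the entropic convergence for piecewise deterministic samplers: speedup and obstruction*, preprint, 2026.

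[13] Y. Kook and S. S. Vempala, *Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling*, COLT, 2024.

[14] P. M. Vaidya, *Speeding-up linear programming using fast matrix multiplication*, FOCS, 1989.

[15] Y. T. Lee and S. S. Vempala, *Tutorial on the robust interior point method*, arXiv:2108.04734.

[16] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, Journal of Symbolic Computation **9** (1990), 251–280.

[17] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Communications on Pure and Applied Mathematics **44** (1991), 375–417.

[18] R. J. McCann, *A convexity principle for interacting gases*, Advances in Mathematics **128** (1997), 153–179.

[19] S. Karlin, F. Proschan and R. E. Barlow, *Moment inequalities of Pólya frequency functions*, Pacific Journal of Mathematics **11** (1961), 1023–1033.

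[20] M. Fradelizi, *Sections of convex bodies through their centroid*, Archiv der Mathematik **69** (1997), 515–522.

[21] M. Fradelizi, M. Madiman and L. Wang, *Optimal concentration of information content for log-concave densities*, in High Dimensional Probability VII, Birkhäuser, 2016, 45–60.

[22] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, Journal of Functional Analysis **22** (1976), 366–389.
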